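# The Exact Stationarity Gap of Sporadic Gradient Tracking over Directed Graphs, and How to Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

Sporadic Gradient Tracking (Spod-GT; Zehtabi et al., 2026) trains a model over a directed graph whose clients compute, and whose links transmit, at random times. Its existing guarantee requires link probabilities very close to one, restricts computation probabilities and batch sizes, and leaves an error that does not vanish with the learning rate. We determine the worst-case stationarity gap of the unmodified algorithm exactly, in the limit of small learning rates, for all positive probabilities and all batch sizes. The gap is independent of the graph, the links and the gradient noise, and it is zero when all clients compute equally often. We then show that tracking a client-specific moving average removes the gap for all probabilities, with no assumption on gradient diversity. The leading term of the resulting rate has linear speedup, contains no network parameter, and is optimal among randomized algorithms up to the square root of a logarithm.

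## 1 Introduction

In decentralized federated learning (DFL), $m$ clients minimize the average of their losses by exchanging messages with their neighbors. Clients differ in speed, and links may be one-way and unreliable. Zehtabi et al. (2026) model this by letting client $i$ compute a gradient with probability $p_i$, and link $(i,j)$ transmit with probability $\hat p_{ij}$, in each round. Their Spod-GT algorithm runs gradient tracking (GT) in this model.

Their main theorem bounds the average squared gradient norm by $O(1/K)$ plus a gap, made up of a noise term and a sporadicity term. Neither term vanishes with the learning rate, and their corollary closes the gap only by sending every $p_i$ to one and every batch to the full dataset. Moreover, their condition on the links forces
$$1-\hat p_{ij}\le \frac{a_{\min}^{2m}}{16m^2(m-1)},$$
where $a_{\min}$ is the smallest positive model-mixing weight. With ten clients, a failure rate of $10^{-4}$ is already excluded. This leads to the following question:

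> *How much accuracy does sporadic participation really cost GT over a directed graph, and can the loss be avoided at arbitrary participation rates?*

**Contributions.**

- We give a formula for the worst-case gap $R^2\in[0,\infty]$ of Spod-GT. When it is finite, the algorithm achieves $R^2+O(K^{-1/2})$ for all $\hat p_{ij}>0$, all batch sizes and all ratios between learning rates (Theorem 4.10). No smaller constant can replace $R^2$, on any graph (Theorem 4.11).

- We show that a momentum variant with the same per-round messages has no gap, for all $p_i,\hat p_{ij}>0$ and unbounded gradient diversity (Theorem 4.12, Corollary 4.13). With initial suboptimality $\Delta$, smoothness constants $L_i$ and noise levels $\sigma_{0,i}$, its rate is an absolute constant times
$$\frac1{m^{3/2}}\sum_{i=1}^m\sigma_{0,i}\sqrt{\frac{L_i\Delta}{p_iK}}\;+\;O(1/K).$$

- We show that even unlimited communication improves this leading term by at most the square root of a logarithm (Theorem 4.14). For comparable clients, it improves it by at most a constant.

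Appendix A collects the notation.

## 2 Related Work

Table 1 compares non-convex guarantees for GT with row- and column-stochastic weights.

| Paper | Links | Computation | Gap | Leading term (identical parameters) |
|---|---|---|---|---|
| Liang et al. (2025); You and Pu (2026) | static | every round | none | $\sigma\sqrt{L\Delta/(mK)}$ |
| Wang et al. (2026) | periodic, always strongly connected | every round | none | $\sigma\sqrt{L\Delta/(m_{\rm eff}K)}$, $m_{\rm eff}\le m$ |
| Zehtabi et al. (2026) | $\hat p_{ij}$ near 1 | restricted $p_i$ | noise and sporadicity | constant |
| **Theorems 4.10, 4.11** | any $\hat p_{ij}>0$ | any $p_i>0$ | exactly $R^2$ | $O(K^{-1/2})$ |
| **Corollary 4.13** | any $\hat p_{ij}>0$ | any $p_i>0$ | none | $\sigma\sqrt{L\Delta/(mpK)}$ |

*Table 1. Comparison with the closest results.*

**GT over Directed Graphs.** The underlying recursion is AB/Push-Pull (Xin and Khan, 2018; Pu et al., 2021). It has linear speedup on static digraphs (Liang et al., 2025; You and Pu, 2026), and so does GT with time-varying doubly stochastic weights (Alghunaim, 2026; arXiv:2612.42328). Wang et al. (2026) show that the speedup can fail on periodic digraphs. They correct the average iterate by solving a Poisson equation. Proposition 4.9 uses the same device for random graphs that may be disconnected in every round.

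**Sporadic Participation.** The Bernoulli model comes from Zehtabi et al. (2025, 2026). Asynchronous GT methods (Tian et al., 2020; Kungurtsev et al., 2021; Zhu et al., 2024) instead assume deterministic bounds on delays and inactivity. With a server, unequal work is known to bias the objective, and Wang et al. (2020) bound this bias through a chi-square divergence. Our $R^2$ is the exact worst-case value of the corresponding bias for Spod-GT. The unbiased methods of Wang and Ji (2024) and Tyurin and Richtárik (2023) have rates governed by the mean of $1/p_i$ or of the computation times. Our lower bound adapts the block construction of the latter paper and reduces to Arjevani et al. (2023).

**Momentum and Memory.** Tracking momentum is an existing idea (Takezawa et al., 2023). Fan et al. (2026) apply it to Push-Pull on static graphs with full participation. Reusing an inactive client's last gradient is also known (Gu et al., 2021). Our variant combines these two ideas. What we add is a client-specific averaging rate and an analysis that keeps the random network out of the leading term.

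## 3 Methodology

### 3.1 Problem Formulation

There are $m\ge2$ clients, and the goal is a stationary point of $F=\frac1m\sum_iF_i$ on $\mathbb R^n$. In the digraph $\mathcal G$, an edge $(i,j)$ with $i\ne j$ lets $j$ send to $i$. Edges carry weights $a_{ij},b_{ij}>0$ with $\sum_{j\ne i}a_{ij}<1$ and $\sum_{i\ne j}b_{ij}<1$. Non-edges have weight zero.

In round $k$, the indicator $\hat v_{ij}^k$ says whether link $(i,j)$ is active. The indicator $v_i^k$ says whether client $i$ obtains a stochastic gradient $g_i^k$ at its model $x_i^k$.

### 3.2 Sporadic Gradient and Momentum Tracking

Client $i$ holds a model $x_i^k$, a tracker $y_i^k$ and an input $u_i^k$. Let $A_k$ and $B_k$ have off-diagonal entries $a_{ij}\hat v_{ij}^k$ and $b_{ij}\hat v_{ij}^k$. Their diagonals are chosen to make $A_k$ row-stochastic and $B_k$ column-stochastic. Starting from $y_i^0=u_i^0$, the clients update
$$x_i^{k+1}=\sum_j(A_k)_{ij}x_j^k-\eta_i\sum_j(B_k)_{ij}y_j^k,\qquad y_i^{k+1}=\sum_j(B_k)_{ij}y_j^k+u_i^{k+1}-u_i^k .$$
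The learning rates $\eta_i\ge0$ are not all zero. We study two inputs.

**Spod-GT** (Zehtabi et al., 2026) uses $u_i^k=v_i^kg_i^k$.

**Spod-MT**, the momentum variant, has parameters $\beta_i\in(0,1]$ and uses
$$u_i^k=u_i^{k-1}+\beta_iv_i^k\,(g_i^k-u_i^{k-1}),\qquad k\ge1. \tag{1}$$
Its clients start at a common point $x^0$. They stay there for $K_0$ warm-up rounds without communicating, and set $u_i^0=\frac1{p_iK_0}\sum_{k=1-K_0}^{0}v_i^kg_i^k$.

**Why the Input Matters.** Spod-GT weights client $i$ by $p_i$, so on average it descends
$$F_p=\frac1m\sum_ip_iF_i .$$
Under (1), an inactive client keeps its contribution, which restores equal weights. The input also changes slowly, so the network has time to mix it.

### 3.3 Matrix Representation

Stack the clients' vectors as rows of $X^k,Y^k,U^k$. Write $\Lambda=\operatorname{diag}(\eta_i)$ and $\partial U^k=U^k-U^{k-1}$, with $U^{-1}=0$. Then
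$$X^{k+1}=A_kX^k-\Lambda B_kY^k,\qquad Y^{k+1}=B_kY^k+\partial U^{k+1},\qquad Y^0=U^0. \tag{2}$$
Column-stochasticity gives $\frac1m\mathbf 1^TY^k=\frac1m\mathbf 1^TU^k=:\bar u^k$.

## 4 Convergence Analysis

Sections 4.1 and 4.2 give the assumptions and definitions. Section 4.3 treats the network, and Section 4.4 states the theorems. All proofs are in the appendices.

### 4.1 Assumptions and Immediate Implications

We use the model of Zehtabi et al. (2026), with the independence of the mini-batches made explicit.

**Assumption 4.1 (Smoothness).** Each $\nabla F_i$ is $L_i$-Lipschitz with $L_i>0$, and $\inf F>-\infty$.

Hence $\nabla F$ and $\nabla F_p$ are $\bar L$-Lipschitz, where a bar denotes an average over clients.

**Assumption 4.2 (Gradient Noise).** Given the past, the $g_i^k$ are independent across clients. Each has mean $\nabla F_i(x_i^k)$ and variance at most $\sigma_{0,i}^2+\sigma_{1,i}^2\|\nabla F(x_i^k)\|^2$.

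We absorb the batch-size factor into $\sigma_{0,i}$ and $\sigma_{1,i}$, so both are zero for a full batch.

**Assumption 4.3 (Gradient Diversity).** For all $x$, $\|\nabla F_i(x)\|^2\le\delta_{0,i}^2+\delta_{1,i}^2\|\nabla F(x)\|^2$, where $\delta_{0,i},\delta_{1,i}>0$.

**Assumption 4.4 (Sporadicity).** The $v_i^k$ and $\hat v_{ij}^k$ are Bernoulli with means $p_i,\hat p_{ij}\in(0,1]$. They are mutually independent and independent of the sampling of mini-batches.

**Assumption 4.5 (Connectivity).** $\mathcal G$ is strongly connected.

The matrices $\hat A=\mathbb EA_k$ and $\hat B=\mathbb EB_k$ are then primitive. Let $\phi,\pi$ be the positive probability vectors with $\phi^T\hat A=\phi^T$ and $\hat B\pi=\pi$. Let $\Delta>0$ be an upper bound on $F(\phi^TX^0)-\inf F$. We measure stationarity by
$$\mathcal A_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(w^k)\|^2,$$
where $w^k$ is any point in the convex hull of $x_1^k,\dots,x_m^k$. This covers both $\phi^TX^k$ and each client's own model.

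### 4.2 Definitions

For a row-stochastic matrix $P$, let $\operatorname{dob}(P)=\frac12\max_{i,j}\sum_l|P_{il}-P_{jl}|$ be its Dobrushin coefficient.

**Definition 4.6 (Effective Step and Network Constant).** Let $\tau$ be the larger of
$$\sum_{t\ge0}\big(\mathbb E\operatorname{dob}(A_{t-1}\cdots A_0)^2\big)^{1/2}\quad\text{and}\quad\sum_{t\ge0}\big(\mathbb E\operatorname{dob}(B_0^T\cdots B_{t-1}^T)^2\big)^{1/2}.$$
Set
$$\gamma=m\sum_i\phi_i\eta_i\pi_i,\qquad \kappa=\frac{m\max_i\eta_i}{\gamma},\qquad \chi=\kappa\tau .$$

We have $\tau,\kappa\ge1$. Rescaling all learning rates together changes $\gamma$ but not $\chi$.

**Definition 4.7 (Stationarity Gap).** For $t\in[0,1]$ and $s\in(0,\infty]$, let
$$\mu_t(s)=t-\frac1m\sum_i|p_i-t|\sqrt{\delta_{1,i}^2+\delta_{0,i}^2/s}.$$
With $\inf\emptyset=\infty$, define
$$R^2=\inf\Big\{s\in(0,\infty):\max_{t\in[0,1]}\mu_t(s)>0\Big\}. \tag{3}$$

The function $\mu_t(s)$ is nondecreasing in $s$, and its maximum over $t$ is attained in the finite set $\{0,1,p_1,\dots,p_m\}$. Therefore
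$$R<\infty\iff \frac1m\sum_i|p_i-t|\,\delta_{1,i}<t\ \text{ for some }t\in[0,1]. \tag{4}$$
In that case a single $t_*$ satisfies $\mu_{t_*}(s)>0$ for all $s>R^2$. We fix one and put $\mu_*=\mu_{t_*}(\infty)\in(0,1]$. If all $p_i$ equal $p$, then $R=0$ and $\mu_*=p$.

### 4.3 Propositions

Products of i.i.d. stochastic matrices with positive diagonals and primitive mean are known to reach consensus (Tahbaz-Salehi and Jadbabaie, 2008). We need a quantitative form of this fact.

**Proposition 4.8 (Contraction for All Link Probabilities).** Let Assumptions 4.4 and 4.5 hold. Let $t_{\rm mix}$ be the least $t$ such that $\operatorname{dob}(\hat A^t)\le\frac12$ and $\operatorname{dob}((\hat B^T)^t)\le\frac12$. Then
$$\tau\le 9m\ln(em)\,t_{\rm mix}<\infty .$$

*Proof.* See Appendix D.1.

The next proposition reduces (2) to a single sequence, whatever the input. For a matrix with rows $z_i$, write $|Z|=\frac1m\sum_i\|z_i\|$ and $\operatorname{diam}Z=\max_{i,j}\|z_i-z_j\|$. The root-mean-square norm $\|\cdot\|_K$ and the $\sigma$-fields $\mathcal H_k\subseteq\mathcal F_k$ are defined in Appendix A.

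**Proposition 4.9 (Reduction to One Sequence).** Let Assumptions 4.4 and 4.5 hold, and let each $U^k$ be $\mathcal F_k$-measurable and square-integrable. Define
$$h^T=\sum_{t\ge1}\phi^T\Lambda(\hat B^t-\pi\mathbf 1^T),\qquad z^k=\phi^TX^k-h^T(Y^k-\partial U^k),$$
$$e^k=\operatorname{diam}X^k+\gamma\chi\big(|Y^k|+|\partial U^k|\big).$$
Then $z^0=\phi^TX^0$, $z^k$ is $\mathcal H_k$-measurable, and $\|h^TZ\|\le\gamma\chi|Z|$ for every $Z$. Moreover:

1. $z^{k+1}=z^k-\gamma\bar u^k-h^T\partial U^k+M^k$, where $\mathbb E[M^k\mid\mathcal F_k]=0$ and $\mathbb E[\|M^k\|^2\mid\mathcal F_k]\le(e^k)^2$.
2. Each of $\|x_i^k-z^k\|$, $\|x_i^{k+1}-x_i^k\|$ and $\gamma\|\bar u^k\|$ is at most $e^k$.
3. $\|e\|_K\le\tau\operatorname{diam}(X^0)/\sqrt K+2\gamma\chi\|\bar u\|_K+5\gamma\chi^2\|\partial U\|_K$.

*Proof.* See Appendix D.2.

The same indicators drive $A_k$ and $B_k$, so these matrices are dependent. Their dependence enters only through the martingale term $M^k$.

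### 4.4 Main Theorems

Throughout, $c=10^{-6}$ and $C$ is an absolute constant. Neither is optimized. Put
$$Q_0^2=\overline{p\,(\sigma_0^2+(1-p)\delta_0^2)},\qquad Q_1^2=1+\overline{p\,(\sigma_1^2+(1-p)\delta_1^2)},$$
$$r_0=\tau\operatorname{diam}X^0+\frac1{m\bar L}\sum_i\|\nabla F_i(x_i^0)\| .$$

**Theorem 4.10 (Convergence of Spod-GT).** Let Assumptions 4.1–4.5 hold and let $R<\infty$. If $\gamma\le c\mu_*/(\bar L\chi^4Q_1^2)$, then for every $K\ge1$, Spod-GT satisfies
$$\mathcal A_K\le R^2+\frac C{\mu_*}\left(\frac{\Delta+\bar Lr_0^2}{\gamma K}+\gamma\bar L\chi^4\big(Q_0^2+Q_1^2R^2\big)\right).$$
In particular, $\gamma\propto K^{-1/2}$ gives $\mathcal A_K\le R^2+O(K^{-1/2})$.

*Proof.* See Appendix E.1.

All probabilities admitted by Zehtabi et al. (2026) satisfy (4). Their constraint implies $(1-p_i)\delta_{1,i}^2\le m\pi_i/9$, so $\overline{(1-p)\delta_1}\le\frac13$ by Cauchy–Schwarz. Taking $t=1$ in (3) then gives
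$$R^2\le\tfrac94\Big(\overline{(1-p)\delta_0}\Big)^2 .$$
Their gap is a network-dependent multiple of $\overline{p\sigma_0^2}+5\,\overline{(1-p)\delta_0^2}$. Ours has no noise term and no network factor, and it is quadratic in $1-p$. When $p_i=1$ and batches are full, $R=Q_0=0$, and a constant step gives $O(1/K)$ for all link probabilities.

**Theorem 4.11 (The Gap Is Exact).** Fix any network and probabilities satisfying Assumptions 4.4 and 4.5, any ratios between the learning rates, and any positive $L_i,\delta_{0,i},\delta_{1,i}$. Let $0<s<R^2$. There are losses on $\mathbb R$ satisfying Assumptions 4.1–4.3 with exact gradients, and a constant $C_s$, such that Spod-GT started at a global minimizer of $F$ satisfies
$$\mathcal A_K\ge s-C_s\Big(\frac1{\gamma K}+\gamma\Big)\qquad\text{for all }K\ge1\text{ and }\gamma\le\frac1{26\bar L\chi^2}.$$
Together with Theorem 4.10, this gives
$$\sup_{\text{instances}}\ \limsup_{\gamma\to0}\ \limsup_{K\to\infty}\ \mathcal A_K=R^2,$$
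including when $R=\infty$.

*Proof.* See Appendix E.2.

Thus (4) is necessary and sufficient for a finite worst-case gap. We next show that the input (1) removes both the gap and the condition. Put
$$\lambda_i=\beta_ip_i,\qquad T_i=\frac{1+\sigma_{1,i}^2/m}{p_i}+m\chi^2,\qquad \Gamma_i^2=\mathbb E\|g_i^0\|^2 .$$

**Theorem 4.12 (Convergence of Spod-MT).** Let Assumptions 4.1, 4.2, 4.4 and 4.5 hold. Suppose that $\lambda_i\le c/T_i$ for all $i$, that $\gamma\,\overline{L/\lambda}\le\frac18$, and that $K_0\ge\max_i1/\lambda_i$. Then for every $K\ge1$, Spod-MT satisfies
$$\mathcal A_K\le C\left(\frac\Delta{\gamma K}+\frac1{m^2}\sum_i\beta_i\sigma_{0,i}^2+\frac1{m^2K}\sum_iT_i\Gamma_i^2\right).$$

*Proof.* See Appendix E.3.

**Corollary 4.13 (Network-Independent Leading Term).** Under the assumptions of Theorem 4.12, choose
$$\frac1{\lambda_i}=\frac{T_i}c+\sigma_{0,i}\sqrt{\frac K{m\Delta L_ip_i}},\qquad \gamma=\frac1{8\,\overline{L/\lambda}},\qquad K_0=\Big\lceil\max_i\frac1{\lambda_i}\Big\rceil .$$
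Then, with $S=m^{-3/2}\sum_i\sigma_{0,i}\sqrt{L_i/p_i}$,
$$\mathcal A_K\le C\left(S\sqrt{\frac\Delta K}+\frac1{mK}\sum_iT_i\Big(L_i\Delta+\frac{\Gamma_i^2}m\Big)\right).$$

*Proof.* We have $\frac{\Delta}{\gamma K}=\frac{8\Delta\overline{LT}}{cK}+8S\sqrt{\Delta/K}$ and $m^{-2}\sum_i\beta_i\sigma_{0,i}^2\le S\sqrt{\Delta/K}$. Substitute these into Theorem 4.12. ∎

The probabilities and batch sizes stay fixed as $K$ grows, and the warm-up takes $O(\sqrt K)$ rounds. For identical parameters, $S=\sigma\sqrt{L/(mp)}$, which is a linear speedup in the expected number of active clients.

For the lower bound, let $\theta_i=\sigma_{0,i}/\sqrt{L_ip_i}$ and
$$\ell=2+\log_2\min\Big\{\frac{m\bar L}{\min_iL_i},\ \frac{\max_i\theta_i}{\min_i\theta_i}\Big\},$$
where the second ratio is infinite if some $\theta_i$ is zero.

**Theorem 4.14 (Near-Optimality of the Leading Term).** Fix $\Delta$ and $(L_i,\sigma_{0,i},p_i)_i$ with $S>0$, and let $K$ be sufficiently large. Consider any randomized algorithm that runs for $K$ rounds, communicates without restriction, and queries client $i$'s oracle once in each round with $v_i^k=1$. In some dimension there are losses and oracles satisfying Assumptions 4.1 and 4.2, with $\sigma_{1,i}=0$ and $F(0)-\inf F\le\Delta$, on which its output $\hat x$ satisfies
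$$\mathbb E\|\nabla F(\hat x)\|^2\ge\frac SC\sqrt{\frac{\Delta}{\ell K}} .$$

*Proof.* See Appendix E.4.

We have $\ell=O(1)$ if the $\theta_i$ are comparable, and $\ell=O(\log m)$ if the $L_i$ are comparable. The theorem concerns oracle access. It does not restrict methods that exploit small finite datasets.

## 5 Examples

We illustrate the results analytically and report no experiments.

**Two Clients.** Let $p_1<p_2$, with common constants $\delta_0>0$ and $\delta_1\ge1$. The maximum in (3) is attained at $t=p_2$. With $q=2p_2/(p_2-p_1)$,
$$R^2=\frac{\delta_0^2}{q^2-\delta_1^2}\quad\text{if }\delta_1<q,\qquad R=\infty\quad\text{otherwise}.$$
For $p=(\frac12,1)$, the gap is finite exactly when $\delta_1<4$. The earlier theorem applies to no $\delta_1\ge1$ in this example.

**One Straggler.** Let $L_i=L$ and $\sigma_{0,i}=\sigma$, with $p_1=m^{-2}$ and all other $p_i=1$. Then $S\le2\sigma\sqrt{L/m}$, so Spod-MT keeps the full speedup in its leading term. The mean-inverse constant $(\bar Lm^{-2}\sum_i\sigma_{0,i}^2/p_i)^{1/2}$ is at least $\sigma\sqrt L$ here. By Cauchy–Schwarz, it is never smaller than $S$.

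## 6 Conclusion

The worst-case gap of Spod-GT comes only from unequal computation rates acting on diverse gradients, and its value is (3). Tracking a client-specific moving average removes it on every strongly connected digraph, with a nearly optimal leading term.

Three points remain open. We do not claim that the dependence on $\chi$ is optimal, and $\chi$ can be exponentially large in $m$ on unbalanced graphs. The tuning uses problem constants. Finally, a factor $\sqrt\ell$ separates Corollary 4.13 from Theorem 4.14.

## A Notation

Vectors in $\mathbb R^n$ are treated as rows, and $\|\cdot\|$ is the Euclidean norm. A bar averages over clients; for example, $\overline{L/\lambda}=\frac1m\sum_iL_i/\lambda_i$. Empty matrix products equal $I$.

The $\sigma$-field $\mathcal H_k$ contains all randomness before round $k$, so it determines $X^k$. The field $\mathcal F_k$ adds all $v_i^k$ and $g_i^k$, so it determines $U^k$ and $Y^k$. We define $g_i^k$ even when it is not used. The link indicators of rounds $k,k+1,\dots$ are independent of $\mathcal F_k$.

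For a random sequence of scalars or vectors,
$$\|Z\|_K=\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\|Z^k\|^2\Big)^{1/2}.$$
For matrices, $|Z^k|$ replaces $\|Z^k\|$. This norm obeys the triangle inequality, and delaying a sequence by one step, with a zero inserted at the start, does not increase it. By Assumptions 4.1 and 4.2 and induction on $k$, all iterates are square-integrable. All norms below are therefore finite.

## B Intermediary Lemmas

**Lemma B.1 (Random Convolution).** Suppose that $0\le Z^k\le\sum_{s=0}^k\rho_{s,k}W^s$, where $\rho_{s,k}\ge0$ is independent of $W^s\ge0$. Suppose also that $(\mathbb E\rho_{s,k}^2)^{1/2}=a_{k-s}$ with $\sum_ta_t\le\tau$. Then $\|Z\|_K\le\tau\|W\|_K$.

**Lemma B.2 (Alignment of the Two Gradients).** Let Assumption 4.3 hold and let $R<\infty$. Put $\Psi(s)=s\mu_{t_*}(s)$ and $\Psi(0)=0$. Then:

1. $\Psi$ is convex, and $\langle\nabla F(x),\nabla F_p(x)\rangle\ge\Psi(\|\nabla F(x)\|^2)$.
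2. $\Psi(s)\ge\frac{\mu_*}2(s-R^2)$ for $s>R^2$.
3. $\|\nabla F_p(x)\|\le2\|\nabla F(x)\|+2R$.

**Lemma B.3 (Errors of the Moving Average).** Consider Spod-MT under Assumptions 4.1, 4.2, 4.4 and 4.5, with $K_0\ge\max_i1/\lambda_i$. With $h,z,e$ from Proposition 4.9, put
$$d^k=\bar u^k+\gamma^{-1}h^T\partial U^k,\qquad W=\|\nabla F(z)\|_K+\bar L\|e\|_K,\qquad \Sigma_i^2=\sigma_{0,i}^2+\sigma_{1,i}^2W^2 .$$
Then $u_i^k=\nabla F_i(z^k)+q_i^k+\nu_i^k$, where:

1. $\|q_i\|_K\le L_i\big(2\gamma\|d\|_K/\lambda_i+\sqrt{2/\lambda_i}\,\|e\|_K\big)$.
2. $\|\nu_i\|_K^2\le\Gamma_i^2/(p_iK)+\beta_i\Sigma_i^2$, and $\mathbb E\langle\nu_i^k,\nu_j^k\rangle=0$ for $i\ne j$.
3. $\|\partial u_i\|_K\le3\Gamma_i/\sqrt K+2\sqrt{\beta_i\lambda_i}\,\Sigma_i+3\gamma L_i\|d\|_K/\sqrt{p_i}+4L_i\|e\|_K$.

## C Proofs of Intermediary Lemmas

### C.1 Proof of Lemma B.1

Minkowski's inequality and independence give $\|Z^k\|_{L^2}\le\sum_sa_{k-s}\|W^s\|_{L^2}$. Young's convolution inequality on $\{0,\dots,K-1\}$ gives the claim. ∎

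### C.2 Proof of Lemma B.2

Write $t=t_*$ and
$$\nabla F_p=t\nabla F+\frac1m\sum_i(p_i-t)\nabla F_i. \tag{5}$$

(1) Let $s=\|\nabla F(x)\|^2$. By (5), Cauchy–Schwarz and Assumption 4.3,
$$\langle\nabla F,\nabla F_p\rangle\ge ts-\frac1m\sum_i|p_i-t|\sqrt{s(\delta_{0,i}^2+\delta_{1,i}^2s)}=\Psi(s).$$
Each square root is the geometric mean of two nonnegative affine functions, and is thus concave. So $\Psi$ is convex.

(2) The function
$$\omega(s)=(\mu_*-\mu_t(s))\sqrt s=\frac1m\sum_i|p_i-t|\Big(\sqrt{\delta_{0,i}^2+\delta_{1,i}^2s}-\delta_{1,i}\sqrt s\Big)$$
is nonincreasing. For $R^2<s'\le s$ we have $\mu_t(s')>0$, so $\omega(s)\le\omega(s')<\mu_*\sqrt{s'}$. Letting $s'\downarrow R^2$ gives $\omega(s)\le\mu_*R$. Hence
$$\Psi(s)=\mu_*s-\omega(s)\sqrt s\ge\mu_*(s-R\sqrt s)\ge\tfrac{\mu_*}2(s-R^2).$$

(3) For every $s'>\max\{\|\nabla F(x)\|^2,R^2\}$, equation (5) gives $\|\nabla F_p(x)\|\le(2t-\mu_t(s'))\sqrt{s'}\le2\sqrt{s'}$. Take the infimum over $s'$. ∎

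### C.3 Proof of Lemma B.3

Fix $i$ and drop it from $\beta,\lambda,p,v$. Define the weights
$$\alpha^{0,0}=1,\qquad \alpha^{k,k}=\beta v^k\ \ (k\ge1),\qquad \alpha^{s,k}=(1-\beta v^k)\alpha^{s,k-1}\ \ (s<k).$$
For each $k$ they are nonnegative, $\mathcal F_k$-measurable, and sum to one. Let $\zeta^0=u_i^0-\nabla F_i(x^0)$, and let $\zeta^k=g_i^k-\nabla F_i(x_i^k)$ for $k\ge1$. Unrolling (1) gives the stated decomposition with
$$q_i^k=\sum_{s\le k}\alpha^{s,k}\big(\nabla F_i(x_i^s)-\nabla F_i(z^k)\big),\qquad \nu_i^k=\sum_{s\le k}\alpha^{s,k}\zeta^s .$$

(1) Let $V^k=\sum_{s\le k}\alpha^{s,k}\|x_i^s-z^k\|^2$. Then $V^0=0$ and $\|q_i^k\|^2\le L_i^2V^k$. Proposition 4.9 gives $z^{k+1}=z^k-\gamma d^k+M^k$, and so
$$\mathbb E\Big[\sum_{s\le k}\alpha^{s,k}\|x_i^s-z^{k+1}\|^2\,\Big|\,\mathcal F_k\Big]\le\big(\sqrt{V^k}+\gamma\|d^k\|\big)^2+(e^k)^2 .$$
The indicator $v^{k+1}$ is independent of $\mathcal H_{k+1}$, which determines $z^{k+1}$ and $x_i^{k+1}$. Also, $(1-\lambda)(a+b)^2\le(1-\frac\lambda2)a^2+\frac2\lambda b^2$. Therefore
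$$\mathbb EV^{k+1}\le\Big(1-\frac\lambda2\Big)\mathbb EV^k+\frac{2\gamma^2}\lambda\mathbb E\|d^k\|^2+(1-\lambda)\mathbb E(e^k)^2+\lambda\mathbb E(e^{k+1})^2 .$$
Summing over $0\le k\le K-2$ yields
$$\frac1K\sum_{k<K}\mathbb EV^k\le\frac{4\gamma^2}{\lambda^2}\|d\|_K^2+\frac2\lambda\|e\|_K^2,$$
which proves (1).

(2) The warm-up errors $\nu_i^0$ are centered and uncorrelated across clients, and
$$\mathbb E\|\nu_i^0\|^2\le\frac{\Gamma_i^2}{pK_0}\le\beta\Gamma_i^2 .$$
For $k\ge1$ we have $\nu_i^k=(1-\beta v^k)\nu_i^{k-1}+\beta v^k\zeta^k$. Assumptions 4.2 and 4.4 then give, by induction for $j\ne i$,
$$\mathbb E\langle\nu_i^k,\nu_j^k\rangle=(1-\lambda_i)(1-\lambda_j)\,\mathbb E\langle\nu_i^{k-1},\nu_j^{k-1}\rangle=0.$$
They also give
$$\mathbb E\|\nu_i^k\|^2\le(1-\lambda)\mathbb E\|\nu_i^{k-1}\|^2+\beta\lambda\,\mathbb E\|\zeta^k\|^2 .$$
Proposition 4.9(2) implies $\|\nabla F(x_i)\|_K\le W$, so $\frac1K\sum_{1\le k<K}\mathbb E\|\zeta^k\|^2\le\Sigma_i^2$. Summing the last recursion proves (2).

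(3) First, $\mathbb E\|u_i^0\|^2\le2\Gamma_i^2$. For $k\ge1$ we have $\mathbb E\|\partial u_i^k\|^2=\beta\lambda\,\mathbb E\|g_i^k-u_i^{k-1}\|^2$, where
$$g_i^k-u_i^{k-1}=\zeta^k-\nu_i^{k-1}-q_i^{k-1}+\nabla F_i(x_i^k)-\nabla F_i(z^{k-1}).$$
Since $\|x_i^k-z^{k-1}\|\le e^k+\gamma\|d^{k-1}\|+\|M^{k-1}\|$,
$$\|\partial u_i\|_K\le\frac{\sqrt2\,\Gamma_i}{\sqrt K}+\sqrt{\beta\lambda}\,\Big(\Sigma_i+\|\nu_i\|_K+\|q_i\|_K+L_i\big(2\|e\|_K+\gamma\|d\|_K\big)\Big).$$
Insert (1) and (2), and use $\sqrt{\beta\lambda}=\lambda/\sqrt p=\beta\sqrt p$ and $\beta,\lambda\le1$. ∎

## D Proofs of Propositions

### D.1 Proof of Proposition 4.8

Primitivity gives $t_{\rm mix}<\infty$. Each product in Definition 4.6 has the law of $P_1\cdots P_t$, where the $P_r$ are i.i.d. row-stochastic matrices with independent rows. Indeed, row $i$ of $A_k$ uses only the links into $i$, and row $j$ of $B_k^T$ uses only the links out of $j$. Let $\hat P=\mathbb EP_1$.

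Given the matrices, start two walkers at $i\ne j$ and let them use $P_r$ at step $r$. They move independently until they meet, and together afterwards. By the coupling inequality, the total variation distance between rows $i$ and $j$ of $P_1\cdots P_t$ is at most the conditional probability that they have not met by time $t$.

Now average over the matrices. Walkers at different states use independent rows. Hence their meeting time has the same law as that of two independent $\hat P$-chains. From any two states $i,j$, such chains coincide after $t=t_{\rm mix}$ steps with probability
$$\sum_l(\hat P^t)_{il}(\hat P^t)_{jl}\ge\frac1m\Big(\sum_l\min\{(\hat P^t)_{il},(\hat P^t)_{jl}\}\Big)^2\ge\frac1{4m}.$$
The Markov property, a union bound over pairs, and $\operatorname{dob}\le1$ give
$$\mathbb E\operatorname{dob}(P_1\cdots P_t)^2\le\min\big\{1,\ m^2e^{-\lfloor t/t_{\rm mix}\rfloor/(4m)}\big\}.$$
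Therefore
$$\tau\le t_{\rm mix}\sum_{q\ge0}\min\{1,me^{-q/(8m)}\}\le t_{\rm mix}(1+8m\ln m+8m)\le9m\ln(em)\,t_{\rm mix}.\qquad∎$$

### D.2 Proof of Proposition 4.9

Let $\eta=\max_i\eta_i$ and $\psi=\Lambda\phi\in[0,\eta]^m$. The vector $\pi=\hat B^t\pi$ is a convex combination of the columns of $\hat B^t$. Hence each entry of $\psi^T(\hat B^t-\pi\mathbf 1^T)$ has absolute value at most
$$\eta\operatorname{dob}\big((\hat B^t)^T\big)\le\eta\,\mathbb E\operatorname{dob}(B_0^T\cdots B_{t-1}^T),$$
by convexity of $\operatorname{dob}$. The $t=0$ term in Definition 4.6 equals one, so $\|h\|_\infty\le\eta(\tau-1)$ and $\|\psi+h\|_\infty\le\eta\tau$. Since $m\eta\tau=\gamma\chi$, both $\|h^TZ\|$ and $\|(\psi+h)^TZ\|$ are at most $\gamma\chi|Z|$.

Shifting the index in the series for $h$ gives the Poisson equation
$$(\psi+h)^T\hat B=h^T+\frac\gamma m\mathbf 1^T. \tag{6}$$

(1) We have $z^0=\phi^TX^0$ because $Y^0=\partial U^0$. By (2),
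$$z^{k+1}=\phi^TA_kX^k-(\psi+h)^TB_kY^k,$$
which is $\mathcal H_{k+1}$-measurable. By (6),
$$\mathbb E[z^{k+1}\mid\mathcal F_k]=\phi^TX^k-h^TY^k-\gamma\bar u^k=z^k-h^T\partial U^k-\gamma\bar u^k .$$
Let $M^k=z^{k+1}-\mathbb E[z^{k+1}\mid\mathcal F_k]$. Both $\phi^TA_kX^k$ and $\phi^TX^k$ lie in the convex hull of the $x_i^k$, and $|B_kY^k|\le|Y^k|$. So $\|z^{k+1}-\phi^TX^k\|\le e^k$, which bounds the conditional variance.

(2) The three bounds are
$$\|x_i^k-z^k\|\le\operatorname{diam}X^k+\gamma\chi|Y^k-\partial U^k|,$$
$$\|x_i^{k+1}-x_i^k\|\le\operatorname{diam}X^k+\gamma\kappa|Y^k|,\qquad \|\bar u^k\|\le|Y^k| .$$

(3) Let $B_{s,k}=B_{k-1}\cdots B_s$ and $\pi^k=B_{0,k}\pi$. Unrolling (2) gives
$$Y^k=m\pi^k\bar u^k+\sum_{s=0}^k(B_{s,k}-\pi^k\mathbf 1^T)\,\partial U^s .$$
The vector $\pi^k=B_{s,k}\pi^s$ is a convex combination of the columns of $B_{s,k}$. Thus each column of $B_{s,k}-\pi^k\mathbf 1^T$ has $\ell_1$-norm at most $2\operatorname{dob}(B_{s,k}^T)$, and
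$$|Y^k|\le\|\bar u^k\|+2\sum_{s=0}^k\operatorname{dob}(B_{s,k}^T)\,|\partial U^s| .$$
Since $B_{s,k}$ is independent of $\mathcal F_s$, Lemma B.1 gives
$$\|Y\|_K\le\|\bar u\|_K+2\tau\|\partial U\|_K. \tag{7}$$

Similarly,
$$X^k=A_{k-1}\cdots A_0X^0-\sum_{s=1}^kA_{k-1}\cdots A_s\,\Lambda B_{s-1}Y^{s-1}.$$
The seminorm $\operatorname{diam}$ satisfies $\operatorname{diam}(PZ)\le\operatorname{dob}(P)\operatorname{diam}Z$. To see this, project on a unit vector and use the scalar Dobrushin inequality. Also, $\operatorname{diam}(\Lambda B_{s-1}Y^{s-1})\le\gamma\kappa|Y^{s-1}|$. Lemma B.1 now gives
$$\|\operatorname{diam}X\|_K\le\tau\operatorname{diam}(X^0)/\sqrt K+\gamma\chi\|Y\|_K .$$
Combine this with (7), the definition of $e^k$, and $4\tau+1\le5\chi$. ∎

## E Proofs of Theorems

### E.1 Proof of Theorem 4.10

**Step 1: a virtual iterate.** Let $P^k$ have rows $p_i\nabla F_i(x_i^k)$, and let $\Xi^k=U^k-P^k$. Set $P^{-1}=\Xi^{-1}=0$. Then $\mathbb E[\Xi^k\mid\mathcal H_k]=0$. The point $\tilde z^k=z^k+h^T\Xi^{k-1}$ is $\mathcal H_k$-measurable, and Proposition 4.9(1) becomes
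$$\tilde z^{k+1}-\tilde z^k=-\gamma\bar u^k-h^T\partial P^k+M^k. \tag{8}$$
Define
$$\varrho=\|e\|_K+\gamma\chi\|\Xi\|_K+\frac{|P^0|}{\bar L\sqrt K}.$$
By Proposition 4.9(2), the sequence $\max_i\|x_i^k-\tilde z^k\|$ has $K$-norm at most $\varrho$. The same statement gives $|\partial P^k|\le\bar Le^{k-1}$ for $k\ge1$, so $\|\partial P\|_K\le\bar L\varrho$. Consequently,
$$\|\bar u\|_K\le\|\nabla F_p(\tilde z)\|_K+\bar L\varrho+\|\Xi\|_K,\qquad \|\partial U\|_K\le\bar L\varrho+2\|\Xi\|_K .$$
Proposition 4.9(3) then yields
$$\varrho\le\frac{r_0}{\sqrt K}+13\gamma\chi^2\big(\|\nabla F_p(\tilde z)\|_K+\|\Xi\|_K+\bar L\varrho\big). \tag{9}$$

**Step 2: descent for any potential.** Suppose that $\gamma\chi\bar L\le1$. The increments (8) then have $K$-norm at most $3\varrho$. Their conditional means given $\mathcal H_k$ differ from $-\gamma\nabla F_p(\tilde z^k)$ by a sequence of $K$-norm at most $\gamma(1+\chi)\bar L\varrho\le2\gamma\chi\bar L\varrho$.

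Let $\Phi$ be bounded below and have $\bar L$-Lipschitz gradient. Summing the smoothness inequality along $\tilde z^k$ and applying Cauchy–Schwarz gives
$$\frac1K\sum_{k<K}\mathbb E\langle\nabla\Phi(\tilde z^k),\nabla F_p(\tilde z^k)\rangle\le\frac{\Phi(z^0)-\inf\Phi}{\gamma K}+2\chi\bar L\varrho\,\|\nabla\Phi(\tilde z)\|_K+\frac{5\bar L\varrho^2}\gamma. \tag{10}$$
Steps 1 and 2 use neither Assumption 4.3 nor $R<\infty$.

**Step 3: the gap.** The step-size condition of the theorem implies $\gamma\chi\bar L\le1$. Put
$$G=\|\nabla F(\tilde z)\|_K,\qquad \Theta=\gamma\bar L\chi^2G^2+\frac{6\bar L\varrho^2}\gamma,$$
and take $\Phi=F$ in (10). Its last two terms sum to at most $\Theta$. Its left side is at least $\Psi(G^2)$, by Lemma B.2(1) and Jensen's inequality. Hence
$$G^2\le R^2+\frac2{\mu_*}\Big(\frac\Delta{\gamma K}+\Theta\Big). \tag{11}$$
This is trivial if $G\le R$, and follows from Lemma B.2(2) otherwise.

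**Step 4: closing the estimates.** Given $\mathcal H_k$, row $i$ of $\Xi^k$ has second moment
$$p_i\operatorname{Var}(g_i^k\mid\mathcal H_k)+p_i(1-p_i)\|\nabla F_i(x_i^k)\|^2 .$$
Assumptions 4.2 and 4.3 therefore give $\|\Xi\|_K\le Q_0+Q_1(G+\bar L\varrho)$. Lemma B.2(3) gives $\|\nabla F_p(\tilde z)\|_K\le2G+2R$. Insert both in (9). Since $Q_1\ge1$ and $26\gamma\chi^2Q_1\bar L\le\frac12$,
$$\varrho\le\frac{2r_0}{\sqrt K}+78\gamma\chi^2(Q_0+Q_1R+Q_1G).$$
Thus, with $C_1=1.5\cdot10^5$,
$$\Theta\le C_1\Big(\frac{\bar Lr_0^2}{\gamma K}+\gamma\bar L\chi^4(Q_0^2+Q_1^2R^2+Q_1^2G^2)\Big).$$
Substitute (11) for $G^2$. The step-size condition gives $2C_1\gamma\bar L\chi^4Q_1^2/\mu_*\le\frac12$, so
$$\Theta\le2C_1\Big(\frac{\bar Lr_0^2}{\gamma K}+\gamma\bar L\chi^4(Q_0^2+2Q_1^2R^2)\Big)+\frac\Delta{\gamma K}. \tag{12}$$
Finally, $\mathcal A_K\le(G+\bar L\varrho)^2\le G^2+\Theta$. The theorem follows from (11), (12) and $\mu_*\le1$. ∎

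### E.2 Proof of Theorem 4.11

We construct losses for which $F_p$ drives the iterates into a region where $|F'|^2=s$.

**Step 1: three gradient profiles.** Since $R>0$, the $p_i$ are not all equal. Every $\mu_t$ is then strictly increasing in $s$, so $s<R^2$ implies $\max_{t\in[0,1]}\mu_t(s)<0$.

Put $\rho_i=\sqrt{\delta_{1,i}^2+\delta_{0,i}^2/s}$. From $\mu_1(s)<0$ we get $\bar\rho>1$. The function $t\mapsto t-\overline{|p-t|\rho}$ thus increases for $t\le0$ and decreases for $t\ge1$. Linear programming duality gives
$$\min\{\overline{pa}:\ \bar a=1,\ |a_i|\le\rho_i\}=\max_{t\in\mathbb R}\big\{t-\overline{|p-t|\rho}\big\}<0 .$$
Let $a$ be a minimizer, and define vectors in $\mathbb R^m$ by
$$b_i^-=\sqrt s\,a_i,\qquad b_i^+=\sqrt s\,\rho_i/\bar\rho,\qquad b_i^0=\varepsilon(\bar p-p_i).$$
Here $\varepsilon\in(0,1)$ is small enough that $|b_i^0|\le\delta_{0,i}$ and $\varepsilon|b_i^-|\le\delta_{0,i}$ for all $i$. These vectors satisfy
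$$\overline{b^\pm}=\sqrt s,\qquad \overline{b^0}=0,\qquad \overline{pb^-}<0,\qquad \overline{pb^0}<0,\qquad \overline{pb^+}>0 .$$

**Step 2: the losses.** Let $b:\mathbb R\to\mathbb R^m$ interpolate linearly between
$$b(-2)=b^0,\qquad b(-1)=\varepsilon b^-,\qquad b(0)=b^-,\qquad b(1)=b^+,$$
and be constant on each side of $[-2,1]$. Set $F_i'(x)=b_i(x/N)$, with $N$ large enough that each $F_i'$ is $L_i$-Lipschitz.

Assumption 4.3 holds on each piece:

- On $(-\infty,-1]$, we have $|b_i|\le\delta_{0,i}$.
- On $[-1,0]$, we have $b=\vartheta b^-$ with $0<\vartheta\le1$. So $b_i^2\le\vartheta^2(\delta_{0,i}^2+\delta_{1,i}^2s)\le\delta_{0,i}^2+\delta_{1,i}^2\bar b^2$.
- On $[0,\infty)$, we have $\bar b=\sqrt s$ and $|b_i|\le\sqrt s\rho_i$.

We have $F'\ge0$ everywhere and $F'=0$ on $(-\infty,-2N]$. So $-2N$ is a global minimizer, and we start all clients there. On $[0,\infty)$ we have $F'=\sqrt s$. Also, $F_p'\le-\upsilon$ on $(-\infty,0]$ for some $\upsilon>0$, and $F_p'>0$ on $[N,\infty)$. Hence $F_p$ is bounded below.

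**Step 3: the trajectory.** Implied constants below depend on the instance but not on $\gamma$ or $K$. All gradients are bounded, so for $\gamma\le1/(26\bar L\chi^2)$, inequality (9) gives $\varrho=O(K^{-1/2}+\gamma)$.

Put $\epsilon=\frac1{\gamma K}+\gamma$, and note that $K^{-1/2}\le\epsilon$. Taking $\Phi=F_p$ in (10) gives $\|F_p'(\tilde z)\|_K^2=O(\epsilon)$. Since $\|w-\tilde z\|_K\le\varrho$, also $\|F_p'(w)\|_K^2=O(\epsilon)$. By Markov's inequality,
$$\frac1K\sum_{k<K}\mathbb P(w^k<0)\le\upsilon^{-2}\|F_p'(w)\|_K^2=O(\epsilon).$$
Whenever $w^k\ge0$ we have $|F'(w^k)|^2=s$. Therefore $\mathcal A_K\ge s-O(\epsilon)$. ∎

### E.3 Proof of Theorem 4.12

The hypotheses and Cauchy–Schwarz imply
$$\gamma\bar L\chi^2\le c,\qquad \chi^2\sum_i\lambda_i\le c,\qquad \frac1{m^2}\sum_i\beta_i\sigma_{1,i}^2\le c,\qquad \overline{L/\sqrt p}\le\overline{L/\sqrt\lambda}\le\sqrt{\frac{\bar L}{8\gamma}}. \tag{13}$$
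With $d^k$, $W$ and $\Sigma_i$ from Lemma B.3, put
$$G=\|\nabla F(z)\|_K,\qquad D=\|d\|_K,\qquad J=\chi\|\partial U\|_K,\qquad H=\sqrt{\bar L/\gamma}\,\|e\|_K,$$
$$Z^2=\frac1{m^2}\sum_i\beta_i\sigma_{0,i}^2+\frac1{m^2K}\sum_iT_i\Gamma_i^2 .$$
Then $\sqrt{\mathcal A_K}\le W\le G+H$. By (13) and Lemma B.3(2),
$$\frac1{m^2}\sum_i\beta_i\Sigma_i^2\le Z^2+cW^2,\qquad \|\bar\nu\|_K^2=\frac1{m^2}\sum_i\|\nu_i\|_K^2\le Z^2+cW^2. \tag{14}$$

**Step 1: the network errors are small.** We have $\|\bar u\|_K\le D+J$ and $\operatorname{diam}X^0=0$. Proposition 4.9(3) and (13) give
$$H\le7\sqrt c\,(D+J).$$

Next, average Lemma B.3(3) over $i$ and multiply by $\chi$. Since $T_i\ge m\chi^2$, we have $\chi\bar\Gamma/\sqrt K\le Z$. By Cauchy–Schwarz, (13) and (14),
$$\frac\chi m\sum_i\sqrt{\beta_i\lambda_i}\,\Sigma_i\le\sqrt c\,(Z+\sqrt c\,W).$$
By (13), the last two terms of Lemma B.3(3) contribute at most $2\sqrt c\,D$ and $4\sqrt c\,H$. Hence
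$$J\le5Z+6\sqrt c\,(G+D+H).$$

Adding the bounds on $H$ and $J$ gives $H+J\le5Z+13\sqrt c\,(G+D+H+J)$. Since $13\sqrt c\le\frac12$,
$$H+J\le10Z+26\sqrt c\,(G+D). \tag{15}$$

**Step 2: the error in the direction.** We have $d^k-\nabla F(z^k)=\bar q^k+\bar\nu^k+\gamma^{-1}h^T\partial U^k$. Lemma B.3(1), the condition $\gamma\overline{L/\lambda}\le\frac18$ and (13) give $\|\bar q\|_K\le D/4+H/2$. With (14) and (15),
$$\|d-\nabla F(z)\|_K\le\frac D4+\frac H2+Z+\sqrt c\,(G+H)+J\le\frac D4+11Z+27\sqrt c\,(G+D). \tag{16}$$

**Step 3: descent.** Smoothness and Proposition 4.9(1) give
$$\mathbb E[F(z^{k+1})\mid\mathcal F_k]\le F(z^k)-\gamma\langle\nabla F(z^k),d^k\rangle+\frac{\bar L}2\big(\gamma^2\|d^k\|^2+(e^k)^2\big).$$
Apply $2\langle a,d\rangle=\|a\|^2+\|d\|^2-\|a-d\|^2$, use $\gamma\bar L\le\frac12$, and sum over $k$. This yields
$$G^2+\frac{D^2}2\le\frac{2\Delta}{\gamma K}+\|d-\nabla F(z)\|_K^2+H^2 .$$
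The left side is at least $(G+D)^2/4$. Taking square roots and using (15) and (16),
$$\frac{G+D}2\le\sqrt{\frac{2\Delta}{\gamma K}}+\frac D4+21Z+53\sqrt c\,(G+D).$$
Since $53\sqrt c=0.053$, it follows that $G+D\le6\big(\sqrt{2\Delta/(\gamma K)}+21Z\big)$. By (15), $H$ obeys a bound of the same form. The theorem follows from $\mathcal A_K\le(G+H)^2$. ∎

### E.4 Proof of Theorem 4.14

We use Theorem 3 of Arjevani et al. (2023), with smoothness constant one.

> There are absolute constants $c_1,c_2>0$ with the following property. Let $\Delta',\varsigma>0$ and $0<\epsilon\le c_1\sqrt{\Delta'}$. In some dimension there is a distribution over 1-smooth functions $f$ with $f(0)-\inf f\le\Delta'$, together with an unbiased gradient oracle of variance at most $\varsigma^2$. For every randomized algorithm and every $T<c_2\Delta'\varsigma^2/\epsilon^4$, the $T$-th query $x$ satisfies $\mathbb E\|\nabla f(x)\|>\epsilon$.

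Treat the output as one more query. Then, for each $N\ge1$, there is such a distribution on which every algorithm making at most $N$ queries satisfies
$$\mathbb E\|\nabla f(\hat x)\|^2\ge c_0\min\big\{\Delta',\ \varsigma\sqrt{\Delta'/N}\big\}, \tag{17}$$
where $c_0>0$ is absolute.

**Step 1: grouping.** Note that $S=m^{-3/2}\sum_iL_i\theta_i$. Keep the clients with $\theta_i\ge\theta_*:=\sum_jL_j\theta_j/(2m\bar L)$. They account for at least half of $\sum_iL_i\theta_i$, and each has $\theta_i\le2\theta_*m\bar L/L_i$. They can thus be split into at most $\ell$ groups, within each of which $\theta_i$ varies by a factor of at most two.

For a group $P$, put
$$L_P=\sum_{i\in P}L_i,\qquad I_P=\sum_{i\in P}\frac{p_iL_i^2}{\sigma_{0,i}^2}=\sum_{i\in P}\frac{L_i}{\theta_i^2}.$$
Then
$$\sqrt{L_P^3/I_P}\ge L_P\min_{i\in P}\theta_i\ge\frac12\sum_{i\in P}L_i\theta_i. \tag{18}$$

**Step 2: the instance.** Let $\varsigma=\max_i\sigma_{0,i}/L_i$. Give each group its own block $x_P$ of coordinates. Independently for each group, draw $f_P$ from the distribution in (17), with
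$$\Delta'=\frac{m\Delta}{\ell L_P},\qquad N=\lfloor4K\varsigma^2I_P\rfloor .$$
Set $F_i(x)=L_if_P(x_P)$ for $i\in P$. Set $F_i=0$, with an exact oracle, for clients that were not kept. Then $F_i$ is $L_i$-smooth, $F=\sum_P(L_P/m)f_P$, and $F(0)-\inf F\le\Delta$.

The oracle of client $i\in P$ returns $L_i$ times the average of $\lceil\varsigma^2L_i^2/\sigma_{0,i}^2\rceil$ independent calls to the oracle of $f_P$. It is unbiased, has variance at most $\sigma_{0,i}^2$, and uses at most $2\varsigma^2L_i^2/\sigma_{0,i}^2$ calls.

**Step 3: counting queries.** The expected number of calls to $f_P$ in $K$ rounds is at most $2K\varsigma^2I_P$. By Markov's inequality, there are at most $N$ calls with probability at least $\frac12$. This event depends only on the indicators $v_i^k$.

Condition on the indicators, and regard the other blocks as internal randomness of the algorithm. On the event above, (17) applies to $f_P$. For large $K$ we have $N\ge1$, and the minimum in (17) is its second term. Hence
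$$\mathbb E\|\nabla_{x_P}F(\hat x)\|^2\ge\frac{L_P^2}{m^2}\cdot\frac{c_0}2\sqrt{\frac{m\Delta}{4\ell L_PKI_P}}=\frac{c_0}{4m^{3/2}}\sqrt{\frac\Delta{\ell K}}\sqrt{\frac{L_P^3}{I_P}} .$$
Summing over the groups and using (18) gives
$$\mathbb E\|\nabla F(\hat x)\|^2\ge\frac{c_0}{16}\,S\sqrt{\frac\Delta{\ell K}} .$$
This holds on average over the random instance, and hence for some fixed instance. ∎
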